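# On Eliminating Over-Tuning in Automatic Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

A configurator that keeps working on a finite training set may return worse configurations as its budget grows. This paper shows that this effect, known as over-tuning, can be removed exactly, and determines the cost of removing it. First, it constructs a guard that can be attached to any configurator. In every scenario with bounded utilities, every quantile of the guarded incumbent's true performance is non-increasing in the budget, although the same instances and seeds are reused forever. Second, it proves matching upper and lower bounds on the performance attainable without over-tuning. The bounds hold for every compact metric configuration space, every initial distribution and every target configuration. Up to absolute constants and a confidence term that does not depend on the space, they equal a truncated majorizing-measure integral. On finite and finite-dimensional spaces, the existing error bounds are retained. On larger spaces, avoiding over-tuning can force a polynomially slower rate.

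## 1 Introduction

Automatic algorithm configuration (AAC) methods such as ParamILS (Hutter et al. 2009) and SMAC (Hutter, Hoos, and Leyton-Brown 2011) run a target algorithm on training instances and maintain an incumbent configuration. Their users expect a larger budget to give a better incumbent. In fact, performance on new instances may deteriorate while training performance improves. This is *over-tuning* (Birattari 2004). In a large study of hyperparameter optimization, Schneider, Bischl, and Feurer (2025) found that about one in ten of the analyzed runs selected a configuration worse than the first one tried.

Liu, Tang, Lei, and Yao (2020) analyzed performance estimation with $K$ training instances and $N$ runs per configuration. They showed that spreading the runs evenly minimizes the variance $\sigma_{WI}^2/N+\sigma_{AI}^2/K$, which has a within-instance and an across-instance part. They also bounded the uniform estimation error on finite and Lipschitz spaces, and left the analysis of over-tuning open. Such bounds limit how far the incumbent is from optimal. They do not say whether further tuning helps or harms.

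The closest earlier results are of two kinds. The first accepts a challenger only after a significance test, which makes every change an improvement with high probability (Viering, Mey, and Loog 2020; Mhammedi 2021; Gao, Qi, and Cui 2026). Sun et al. (2026) achieve this on a reused evaluation set. Since a test sometimes errs, expected performance can still deteriorate. The second kind is exactly monotone learning. Bousquet et al. (2022), extending Pestov (2022), make the expected error of any classification rule non-increasing in the *sample size*. Each of their updates uses a fresh and larger block of data. In AAC the data stay fixed while the number of updates is unlimited.

This paper first shows that exact monotonicity needs no fresh data. A guard, which can be attached to any configurator, makes the true performance improve in stochastic dominance at every round and in every scenario (Theorem 1). To our knowledge, no earlier method achieves this on a fixed training set, even in expectation.

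The paper then determines the best performance compatible with this property. Let $\pi$ be the distribution of the initial incumbent, and let $H_\theta(r)$ be minus the logarithm of the $\pi$-mass of the ball of radius $r$ around $\theta$. The cost of competing with $\theta$ is

$$
\Psi(\theta)=\inf_{0\le r\le1}\left\{r+\frac{H_\theta(r)}{K}+\sqrt{\frac{\sigma_{WI}^2}{N}+\frac{\sigma_{AI}^2}{K}}\int_r^1\sqrt{H_\theta(s)}\,ds\right\}.\tag{1}
$$

At this cost, plus a confidence term, the guard competes with every earlier incumbent of the underlying configurator (Theorem 2). A single configurator competes with all $\theta$ at once (Theorem 3). No configurator free of over-tuning does better, even one designed for that particular $\theta$ (Theorem 4).

Several ingredients are known. The tests are tests by betting (Waudby-Smith and Ramdas 2024). Transfers of probability that drift toward the better action appear in learning automata (Lakshmivarahan and Thathachar 1973), and Bousquet et al. (2022) use a randomized reserve to pay for testing errors. The integral in (1) is that of Fernique (1975) and Talagrand (1987). Pointwise deviation bounds of this type appear in Audibert and Bousquet (2007), Li and Xu (2026) and Xu (2026). The new elements are a replay under a tilted split of the data, which offsets testing errors exactly, and the proof that monotonicity forces the whole integral.

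## 2 Algorithm Configuration Problem

The configuration space $\Theta$ is a compact metric space with metric $d\le1$ and closed balls $B(\theta,r)$. Finite spaces may use the discrete metric. A *scenario* consists of an instance distribution $\mathcal D$, a seed distribution $\mathcal G$ and a jointly measurable utility $f_\theta(z,v)\in[0,1]$. The true performance is $u(\theta)=\mathbb E f_\theta(z,v)$, and smaller is better. Throughout, $C$ denotes a positive absolute constant that may change between occurrences.

**Definition 1 (Experimental Setting).** A setting consists of $K$ i.i.d. instances $z_i$ with $n$ i.i.d. seeds $v_{i,l}$ each, giving $N=nK$ pairs. Write

$$
y_i(\theta)=\frac1n\sum_{l=1}^n f_\theta(z_i,v_{i,l}),\qquad \hat u(\theta)=\frac1K\sum_{i=1}^K y_i(\theta).
$$

This is the even allocation of Liu et al. (2020). A *configurator* is a randomized procedure that may run any configurations on these pairs and observes the utilities. Its incumbent after $m$ rounds is $\hat\theta_m$. The incumbent $\hat\theta_0$ is chosen before any run, and its distribution is $\pi$.

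**Definition 2 (Freedom from Over-Tuning).** A configurator is *over-tuning-free* if, in every scenario and for every $x$, the probability $\Pr\{u(\hat\theta_m)>x\}$ is non-increasing in $m$.

The probability is over the setting and the internal randomness. The definition implies that the mean and all quantiles of $u(\hat\theta_m)$ are non-increasing.

Random search that keeps the best training performance fails this requirement badly. Suppose half of a very large space always scores $1/2$, and the other half scores independent Bernoulli$(0.9)$ values. The expected true performance starts at $0.7$ and ends near $0.9$, because some configuration of the second kind has training performance zero.

The next assumption is used only to bound performance. Definition 2 also covers scenarios that violate it.

**Assumption 1.** There are $\sigma_{WI},\sigma_{AI}\in[0,1]$ such that every difference $F=f_\theta-f_{\theta'}$ satisfies:

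- (a) $|F(z,v)|\le d(\theta,\theta')$ for all $z,v$;
- (b) $\mathbb E_z\mathrm{Var}_v F\le\sigma_{WI}^2d(\theta,\theta')^2$ and $\mathrm{Var}_z\mathbb E_vF\le\sigma_{AI}^2d(\theta,\theta')^2$.

With the discrete metric, every scenario satisfies Assumption 1, taking each $\sigma^2$ to be four times the largest corresponding variance of a single configuration. Put $V=\sigma_{WI}^2/N+\sigma_{AI}^2/K\le2/K$. The law of total variance gives

$$
\mathrm{Var}\big(y_i(\theta)-y_i(\theta')\big)\le KV\,d(\theta,\theta')^2.\tag{2}
$$

Let $H_\theta(r)=-\ln\pi(B(\theta,r))$, define $\Psi$ by (1), and define the *confidence term*

$$
\mathcal E(L)=\sqrt{VL}+L/K.
$$

**Definition 3 (Nested Balls).** For $\theta\in\Theta$ and $L\ge1$, let $r_0=1$ and $r_j=\min\{r\ge0:H_\theta(r)\le2^jL\}$ for $j\ge1$. Let $B_j=B(\theta,r_j)$. With $Q=\lfloor\log_2K\rfloor+1$, let

$$
\Phi_L(\theta)=\min_{0\le J<Q}\Big\{r_J+\frac{2^JL}{K}+\sqrt{VL}\sum_{j=0}^{J-1}2^{j/2}r_j\Big\}.
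$$

The radii exist because $H_\theta$ is right-continuous and $H_\theta(1)=0$. We have $\Theta=B_0\supseteq B_1\supseteq\cdots$, and for $j\ge1$,

$$
\pi\{c:d(c,\theta)<r_j\}\le e^{-2^jL}\le\pi(B_j).\tag{3}
$$

We often use the inequality $\sum_{j\le i}2^{j/2}\le3.5\cdot2^{i/2}$.

**Lemma 1.** $\Psi(\theta)\le\sqrt2\,\Phi_L(\theta)$ and $\Phi_L(\theta)\le C(\Psi(\theta)+\mathcal E(L))$.

*Proof.* For the first bound, take $r=r_J$ in (1) and use $H_\theta\le2^{j+1}L$ on $[r_{j+1},r_j]$.

For the second, fix $r$ with $H_\theta(r)<\infty$. Let $J\ge1$ be least with $H_\theta(r)\le2^JL$. Then $r_J\le r$ and $2^JL\le2L+2H_\theta(r)$.

If $J\ge Q$, then $2^J>K$, so $\Phi_L\le1+L/K\le(3L+2H_\theta(r))/K$.

Otherwise, use $r_j\le r+\int_r^1\mathbf 1\{s<r_j\}\,ds$. For $j\ge1$, the inequality $s<r_j$ implies $2^jL<H_\theta(s)$. Hence

$$
\sqrt{VL}\sum_{j<J}2^{j/2}r_j\le\sqrt{VL}+4r\sqrt{V2^JL}+4\sqrt V\int_r^1\sqrt{H_\theta(s)}\,ds.
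$$

Since $V\le2/K$, we have $r\sqrt{V2^JL}\le r+2^JL/K$. Take the infimum over $r$. ∎

## 3 Universal Guard against Over-Tuning

A *proposer* is any procedure that outputs configurations $\theta_1,\theta_2,\dots$ independently of the guard's setting. For example, it may be SMAC working on a separate half of the instances and reporting its incumbents.

The guard has two branches. The main branch changes its incumbent only on strong evidence. The other branch occasionally makes the opposite changes, just often enough to offset the errors of the first. It can move only probability that $\pi$ has supplied, so entering a region of small mass requires more evidence. The nested balls ensure that the strongest evidence is needed only between nearby configurations.

Fix $\delta\in(0,1/2]$ and put

$$
L_t=\ln\frac{2tQ}{\delta},\qquad \alpha_t=\frac1{t(t+1)Q},\qquad \Lambda=\{2^{-1},\dots,2^{-Q}\}.
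$$

The numbers $\alpha_t$ sum to one over the pairs $(t,j)$ with $t\ge1$ and $0\le j<Q$.

The guard first draws a candidate $a_0\sim\pi$. In round $t$ it forms the balls $B_{t,j}$ of Definition 3 for $\theta_t$ and $L_t$. It then draws candidates $c_{t,j}\sim\pi(\cdot\mid B_{t,j})$ independently for $0\le j<Q$. Each candidate is run on the $N$ pairs. Candidates are distinguished by their labels, even when they coincide in $\Theta$. Let $A_t$ be the set of candidates drawn before round $t$, so $|A_t|\le tQ$.

**Definition 4 (Bets).** For a *split* $\epsilon\in\{\pm1\}^K$ and a vector $b\in[-\frac12,\frac12]^K$, let

$$
W^+(b)=\prod_{i:\epsilon_i=1}(1+b(i)),\qquad W^-(b)=\prod_{i:\epsilon_i=-1}(1-b(i)).
$$

A *$j$-prefix* of round $t$ is a tuple $g=(a,k,\lambda_0,\dots,\lambda_j)\in A_t\times\{0,\dots,Q-1\}\times\Lambda^{j+1}$. There are $M_{t,j}=|A_t|Q^{j+2}$ of them. A prefix is *admissible* if $j\le k$ and $\sum_l\lambda_l\le1/2$. In that case, write $c_{t,-1}=a$ and define

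$$
x_g(i)=\lambda_j\big(y_i(c_{t,j-1})-y_i(c_{t,k})\big),\qquad
b_g(i)=\sum_{l=0}^j\lambda_l\big(y_i(c_{t,l-1})-y_i(c_{t,k})\big).
$$

The thresholds are

$$
T_{t,j}=\frac{(1-\delta)M_{t,j}}{\delta\,\alpha_t\,\pi(B_{t,j})}.
$$

**Definition 5 (Race).** The race under a split $\epsilon$ starts with leader $a_0$. In round $t$, a *certificate* is a tuple $(a_{t-1},k,\lambda_0,\dots,\lambda_k)$ whose $j$-prefix $g$ is admissible and satisfies

$$
\min\{W^+(x_g),W^+(b_g)\}\ge T_{t,j}
$$

for every $0\le j\le k$. If certificates exist, the race accepts one with the largest $k$, breaking ties in a fixed order, and sets $a_t=c_{t,k}$. Otherwise $a_t=a_{t-1}$. Let $I_{t,j,g}$ indicate that round $t$ accepts a certificate with $j$-prefix $g$.

**Definition 6 (Guard).** The guard chooses one branch at the start.

*Main branch, with probability $1-\delta$.* Draw $\epsilon$ uniformly and output $\hat\theta_m=a_m$ for all $m$.

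*Counterweight branch, with probability $\delta$.* Draw a pair $(t,j)$ with probability $\alpha_t$, and independently draw the incumbent $c\sim\pi$. The incumbent can change only in round $t$, and only if $c\in B_{t,j}$. In that case:

1. Replace it by $c_{t,j}$.
2. Draw a $j$-prefix $g$ uniformly, and stop if it is not admissible.
3. Draw a split with independent coordinates and $\Pr\{\epsilon_i=\pm1\}=(1\pm b_g(i))/2$. Replay rounds $1,\dots,t$ of the race under this split, using the stored utilities.
4. If $I_{t,j,g}=1$, move the incumbent to $c_{t,j-1}$ with probability $T_{t,j}/W^+(b_g)$.

The last probability is at most one by Definition 5. In both branches $\hat\theta_0\sim\pi$.

**Lemma 2.** For every bounded measurable $\varphi$,

$$
\mathbb E\varphi(\hat\theta_m)=\delta\!\int\!\varphi\,d\pi+(1-\delta)\,\mathbb E\Big[\varphi(a_m)+\sum_{t\le m}\sum_{j,g}I_{t,j,g}W^-(b_g)\big(\varphi(c_{t,j-1})-\varphi(c_{t,j})\big)\Big],
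$$

where the split on the right is uniform and $g$ ranges over admissible prefixes.

*Proof.* Given the proposals, $c$ conditioned on $c\in B_{t,j}$ has the same law as $c_{t,j}$. Without step 4, the counterweight incumbent would therefore always have law $\pi$.

Now condition on the proposals, the candidates and the setting. The split in step 3 has density

$$
\prod_i(1+\epsilon_ib_g(i))=W^+(b_g)W^-(b_g)
$$

relative to the uniform split. So the move associated with $(t,j,g)$ has probability

$$
\frac{\delta\,\alpha_t\,\pi(B_{t,j})}{M_{t,j}}\,
\mathbb E_\epsilon\Big[W^+(b_g)W^-(b_g)\,I_{t,j,g}\frac{T_{t,j}}{W^+(b_g)}\Big]
=(1-\delta)\,\mathbb E_\epsilon\big[I_{t,j,g}W^-(b_g)\big].
$$

This move changes $\varphi$ by $\varphi(c_{t,j-1})-\varphi(c_{t,j})$. Summing over the moves and adding the main branch proves the formula. ∎

**Theorem 1.** For every proposer, every $\pi$ and all $K,n,\delta$, the guard is over-tuning-free.

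*Proof.* Let $\varphi(c)=\mathbf 1\{u(c)>x\}$. By Lemma 2,

$$
\mathbb E\varphi(\hat\theta_t)-\mathbb E\varphi(\hat\theta_{t-1})=(1-\delta)\,\mathbb E D,
$$

where $D=0$ if round $t$ accepts no certificate. Suppose it accepts $(a_{t-1},k,\lambda_0,\dots,\lambda_k)$. Write $c_j=c_{t,j}$, let $W_j$ be the value of $W^-(b_g)$ for its $j$-prefix, and put $W_{-1}=1$. Summation by parts gives

$$
\begin{aligned}
D&=\varphi(c_k)-\varphi(c_{-1})+\sum_{j=0}^kW_j\big(\varphi(c_{j-1})-\varphi(c_j)\big)\\
&=\sum_{j=0}^k(W_j-W_{j-1})\big(\varphi(c_{j-1})-\varphi(c_k)\big).
\end{aligned}
$$

Let $\mathcal F$ be generated by the proposals, the candidates, the uniform split, and the instances with $\epsilon_i=1$ together with their seeds. The entire race is $\mathcal F$-measurable. Given $\mathcal F$, the remaining $K_-$ instances and their seeds have their original independent laws. Thus

$$
\mathbb E[W_j\mid\mathcal F]=(1-\mu_j)^{K_-},\qquad
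\mu_j=\sum_{l=0}^j\lambda_l\big(u(c_{l-1})-u(c_k)\big)\in[-\tfrac12,\tfrac12],
$$

with $\mu_{-1}=0$.

If $u(c_{j-1})\ge u(c_k)$, then $\mathbb E[W_j-W_{j-1}\mid\mathcal F]\le0$ and $\varphi(c_{j-1})-\varphi(c_k)\ge0$. Otherwise both inequalities are reversed. Every term of $D$ therefore has non-positive conditional expectation. ∎

The proof holds conditionally on the proposer's whole history, and the guard's number of runs per round does not depend on its data. Theorem 1 therefore also holds when the budget is counted in runs.

## 4 Bounds on True Performance

A configurator that never moves is trivially over-tuning-free. This section determines how much progress such configurators can make.

### 4.1 Upper Bounds

**Lemma 3.** Let $\ell>0$. Let $b(1),\dots,b(K)$ be i.i.d. in $[-\frac14,\frac14]$, with mean $\mu\ge204\ell/K$ and variance at most $49\ell/K$. For an independent uniform split, $\Pr\{W^+(b)<e^\ell\}\le e^{-\ell}$.

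*Proof.* We have $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, and $\mathbb Eb(1)^2\le\mu/4+49\ell/K$. Hence

$$
\mathbb E[1/W^+(b)]\le\big(1-\mu/2+\mathbb Eb(1)^2\big)^K\le e^{-2\ell}.
$$

Apply Markov's inequality. ∎

**Theorem 2.** Under Assumption 1, with probability at least $1-6\delta$, the guard satisfies $u(\hat\theta_0)\ge u(\hat\theta_1)\ge\cdots$ and, for all $m\ge t\ge1$,

$$
u(\hat\theta_m)\le u(\theta_t)+C\big(\Psi(\theta_t)+\mathcal E(L_t)\big),\tag{4}
$$

$$
u(\hat\theta_m)\le u(c_{t,0})+C\,\mathcal E(L_t).\tag{5}
$$

The guard needs no knowledge of $\sigma_{WI}$, $\sigma_{AI}$ or the final budget.

*Proof.* Condition on the main branch, the proposals and the candidates. The definition of $T_{t,j}$ and (3) give

$$
\sum_{t,j}\frac{M_{t,j}}{T_{t,j}}\le\frac{\delta}{1-\delta},\qquad
\ln T_{t,j}\le(j+4)L_t+2^jL_t\le5\cdot2^jL_t.\tag{6}
$$

*Step 1: certificates are correct.* Consider an admissible $j$-prefix with $u(c_{t,j-1})\le u(c_{t,k})$. It has $\mathbb EW^+(x_g)\le1$, so it reaches its threshold with probability at most $1/T_{t,j}$. By (6), except with probability $\delta/(1-\delta)$, no such prefix ever does.

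Every certificate then has $u(c_{t,k})<u(c_{t,l})$ for $-1\le l<k$. In particular, $u(a_t)\le u(a_{t-1})$. Since the largest $k$ is accepted, we also have $u(a_t)\le u(c_{t,k})$ for every $k$ that has a certificate.

*Step 2: a good certificate exists.* Fix $t$, a possible leader $a\in A_t$ and an index $0\le J<Q$. Drop the subscript $t$, and put $c_{-1}=a$, $r_{-1}=1$ and $\ell_j=5\cdot2^jL$. For $0\le j\le J$, let $\lambda_j$ be the largest integer power of two not exceeding

$$
\min\Big\{\frac{2^{(j-J)/2}}{16},\ \frac{\sqrt{\ell_j}}{K\sqrt V\,r_{j-1}}\Big\},
$$

where division by zero gives $+\infty$. Put $\Delta_j=204\ell_j/(K\lambda_j)$. Choose $k\in\{-1,\dots,J\}$ to minimize $u(c_k)+\sum_{j=0}^k\Delta_j$. None of these choices depends on the setting or the split. By minimality,

$$
u(c_k)\le u(c_J)+\sum_{j=0}^J\Delta_j,\qquad
u(c_{j-1})-u(c_k)\ge\Delta_j\quad(0\le j\le k).\tag{7}
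$$

Suppose $k\ge0$. For $j\le k$, (7) gives $\Delta_j\le1$. Hence $\lambda_j>1/K>2^{-Q}$, and so $\lambda_j\in\Lambda$. Also $\sum_j\lambda_j\le1/4$.

Let $g$ be the $j$-prefix of $(a,k,\lambda_0,\dots,\lambda_k)$. By (7), both $x_g(i)$ and $b_g(i)$ have mean at least $\lambda_j\Delta_j=204\ell_j/K$. The balls are nested, so $d(c_{l-1},c_k)\le2r_{l-1}$ for $0\le l\le k$. By (2) and Minkowski's inequality, both standard deviations are at most

$$
\sum_{l\le j}2\lambda_lr_{l-1}\sqrt{KV}\le2\sum_{l\le j}\sqrt{\ell_l/K}\le7\sqrt{\ell_j/K}.
$$

By Lemma 3 and (6), each of the two tests of $g$ fails with probability at most $1/T_{t,j}$.

Apply this for every $t$ and $a\in A_t$, with two choices of $J$: zero, and the minimizer in $\Phi_{L_t}(\theta_t)$. Since $|A_t|\le M_{t,j}$, all these tests pass except with probability $4\delta/(1-\delta)$.

*Step 3: conclusion.* Take $a=a_{t-1}$. Steps 1 and 2 give $u(a_t)\le u(c_k)$, including when $k=-1$. Moreover,

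$$
\begin{aligned}
\sum_{j=0}^J\Delta_j&\le408\sum_{j=0}^J\Big(\frac{16\cdot2^{(J-j)/2}\ell_j}{K}+r_{j-1}\sqrt{V\ell_j}\Big)\\
&\le C\Big(\frac{2^JL}{K}+\sqrt{VL}+\sqrt{VL}\sum_{j<J}2^{j/2}r_j\Big).
\end{aligned}
$$

With (7), the choice $J=0$ proves (5) for $m=t$. For the other choice, $u(c_J)\le u(\theta_t)+r_J$ and Lemma 1 prove (4) for $m=t$. Step 1 extends both bounds to $m\ge t$.

Counting the counterweight branch as a failure, the total failure probability is at most $\delta+(1-\delta)\cdot5\delta/(1-\delta)=6\delta$. ∎

Thus the guard competes with an oracle that stops the proposer at its best moment. To compete with all of $\Theta$, we need a pointwise bound on the estimation error. Its proof is the classical majorizing-measure argument.

**Lemma 4.** Let $X=\hat u-u$ and $\bar X=\int X\,d\pi$. Under Assumption 1, with probability at least $1-\delta$,

$$
|X(\theta)-\bar X|\le C\big(\Psi(\theta)+\mathcal E(L_1)\big)\quad\text{for all }\theta\in\Theta.
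$$

*Proof.* Write $L=L_1$. Define $Y=Y(c,c')\ge0$ by

$$
|X(c)-X(c')|=d(c,c')\sqrt{2VY}+2Y/K.
$$

Bernstein's inequality and (2) give $\Pr\{Y>x\}\le2e^{-x}$, so $\mathbb Ee^{Y/2}\le3$. With probability at least $1-\delta$, therefore, $\iint e^{Y/2}\,d\pi\,d\pi\le3/\delta\le e^{2L}$.

On this event, fix any $\theta$. By Jensen's inequality and (3), the average of $Y$ under $\pi(\cdot\mid B_j)\otimes\pi(\cdot\mid B_{j+1})$ is at most $2(2L+3\cdot2^jL)\le10\cdot2^jL$. Let $X_j$ be the average of $X$ under $\pi(\cdot\mid B_j)$. By concavity of the square root,

$$
|X_j-X_{j+1}|\le2r_j\sqrt{20V2^jL}+20\cdot2^jL/K.
$$

Finally, $X_0=\bar X$ and $|X(\theta)-X_J|\le2r_J$. Sum over $j<J$, minimize over $J$, and apply Lemma 1. ∎

**Theorem 3.** Given $\pi$ and $V$, there is an over-tuning-free configurator with initial distribution $\pi$ that uses two independent settings and finitely many runs. Under Assumption 1, with probability at least $1-7\delta$, its final incumbent satisfies

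$$
u(\hat\theta)\le\inf_{\theta\in\Theta}\big[u(\theta)+C\Psi(\theta)\big]+C\,\mathcal E(L_1).
$$

*Proof.* Let $C_1$ be a constant valid in both (4) and Lemma 4, and write $\mathcal E=\mathcal E(L_1)$. Using the first setting, the proposer chooses $\theta_1$ to minimize $\hat u+2C_1\Psi$ over a finite $(1/K)$-net. The guard runs one round on the second setting. Theorem 1 applies. With probability at least $1-7\delta$, every $\theta'$ in the net satisfies

$$
\begin{aligned}
u(\hat\theta_1)&\le\hat u(\theta_1)-\bar X+2C_1\Psi(\theta_1)+2C_1\mathcal E\\
&\le\hat u(\theta')-\bar X+2C_1\Psi(\theta')+2C_1\mathcal E
\le u(\theta')+3C_1\big(\Psi(\theta')+\mathcal E\big).
\end{aligned}
$$

If $d(\theta,\theta')\le1/K$, then $u(\theta')\le u(\theta)+1/K$ and $H_{\theta'}(s+1/K)\le H_\theta(s)$. Replacing $r$ by $\min\{1,r+1/K\}$ in (1) gives $\Psi(\theta')\le\Psi(\theta)+1/K$. ∎

### 4.2 Lower Bound

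The lower bound uses only the comparison with the initial incumbent. It allows any number of configurations to be run on the setting.

**Theorem 4.** Fix $\Theta,d,\pi,K,n,\sigma_{WI},\sigma_{AI}$ and any $\theta\in\Theta$. Let $\hat\theta$ be the output of a configurator.

(a) Suppose $\Pr\{u(\hat\theta)>x\}\le\pi\{u>x\}$ for all scenarios and all $x$. Then there is a scenario satisfying Assumption 1 in which $\theta$ is optimal and, with probability at least $3/4$,

$$
u(\hat\theta)-u(\theta)\ge\Psi(\theta)/C-\mathcal E(1).
$$

(b) Suppose only that $\mathbb Eu(\hat\theta)\le\int u\,d\pi$ in all scenarios. Then the same conclusion holds with $CQ$ in place of $C$.

*Proof.* The hypothesis of (a) implies that of (b). Use Definition 3 with $L=1$, and write $\rho(c)=d(c,\theta)$. Let $J$ be least with $r_J\le2^{J+1}/K$. Then $J<Q$, so $2^J\le K$.

If $J\le3$, Lemma 1 gives $\Psi(\theta)\le C\mathcal E(1)$, and a constant utility suffices. Assume $J\ge4$, and put

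$$
\eta=\frac{2^{J-1}}{16K},\qquad S=\sqrt V\sum_{j=3}^{J-1}2^{j/2}(r_j-r_{j+1}).
$$

For $3\le j<J$, substitute $r_j=r_J+\sum_{i=j}^{J-1}(r_i-r_{i+1})$ in $\Phi_1$. Since $V2^J\le2$ and $r_J\le2^{J+1}/K$, Lemma 1 gives

$$
\Psi(\theta)\le C(\eta+S+\sqrt V).\tag{8}
$$

We force the terms $\eta$ and $S$ in separate scenarios.

*The term $\eta$.* Let $U=\{\rho<r_{J-1}\}$. The choice of $J$ gives $r_{J-1}>\eta$. Take the deterministic utility $f_c=\min\{\rho(c),\eta\}$. It satisfies Assumption 1, and every configuration outside $U$ is worse than $\theta$ by $\eta$.

In an alternative scenario, each instance is replaced with probability $2\eta$ by one on which $f_c=\mathbf 1\{c\in U\}$. The true performance is then constant outside $U$. Inside $U$ it exceeds that constant by an amount in $[\eta,2\eta]$. Writing $P'$ for probability in this scenario, the hypothesis of (b) and (3) give

$$
P'\{\hat\theta\in U\}\le2\pi(U)\le2e^{-2^{J-1}}.
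$$

With probability $(1-2\eta)^K\ge e^{-2^{J-1}/4}$, no instance is replaced, and the observations are those of the original scenario. In the original scenario, therefore,

$$
\Pr\{\hat\theta\in U\}\le2e^{-(3/4)2^{J-1}}<1/4.
$$

*The term $S$ in part (a).* Assume $S>0$, so that $V>0$ and $r_J<r_3$. Choose $(\sigma,K')$ from $(\sigma_{AI},K)$ and $(\sigma_{WI},N)$ so that $\sigma^2/K'\ge V/2$. Let $\xi_0,\dots,\xi_{J-1}$ be independent signs with means

$$
\beta_j=\tfrac18\sqrt{2^j/K'}\le\tfrac18.
$$

The vector $\xi$ serves as the instance in the first case and as the seed in the second. Either way, the setting contains $K'$ independent copies of it.

Let $\omega_j(s)$ be the length of $[0,s]\cap[r_{j+1},r_j]$, and define

$$
f_c=\frac12+\frac\sigma2\sum_{j<J}\xi_j\,\omega_j(\rho(c)).
$$

Then $f_c\in[0,1]$ and $|f_c-f_{c'}|\le\sigma d(c,c')/2$. The variance component not associated with $\sigma$ is zero. So Assumption 1 holds, and $\theta$ is optimal. Write $P$ for probability in this scenario.

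For $3\le k<J$, form an alternative $P_k$ by reversing the means of $\xi_0,\dots,\xi_k$. Its true performance $u_k$ is a function of $\rho$ that is constant on $[0,r_J]$ and strictly decreasing on $[r_{k+1},1]$. Let $E_k$ be the set of configurations where $u_k$ exceeds the value of this function at $r_k$. Then $E_k\subseteq\{\rho<r_k\}$, so the hypothesis of (a) and (3) give

$$
P_k\{\hat\theta\in E_k\}\le\pi(E_k)\le e^{-2^k}.
$$

The sets $E_k$ cover $\{\rho<r_3\}$. Indeed, such a point $c$ lies in $E_k$ for the index with $r_{k+1}\le\max\{\rho(c),r_J\}<r_k$.

Under $P_k$, the likelihood ratio $dP/dP_k$ of the setting has second moment

$$
\prod_{j\le k}\Big(1+\frac{4\beta_j^2}{1-\beta_j^2}\Big)^{K'}\le\exp\Big(\frac5{64}2^{k+1}\Big)\le e^{2^{k-1}}.\tag{9}
$$

The Cauchy–Schwarz inequality now gives $P\{\hat\theta\in E_k\}\le e^{-2^{k-2}}$. These bounds sum to less than $1/4$ over $k\ge3$. With probability at least $3/4$, we therefore have $\rho(\hat\theta)\ge r_3$, and then

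$$
u(\hat\theta)-u(\theta)\ge\frac\sigma2\sum_{j=3}^{J-1}\beta_j(r_j-r_{j+1})\ge S/23.
$$

Choosing the scenario with the larger loss and using (8) proves (a).

*The term $S$ in part (b).* Again assume $S>0$. Choose $3\le j<J$ with $r_j\sqrt{V2^j}\ge S/Q$, and take

$$
f_c=\tfrac12+\tfrac\sigma2\,\xi_j\min\{\rho(c),r_j\}.
$$

As before, Assumption 1 holds and $\theta$ is optimal. When the mean of $\xi_j$ is reversed, the true performance is a constant plus a positive multiple of $(r_j-\rho)_+$. In that alternative, the hypothesis of (b) and (3) bound the probability of $\rho(\hat\theta)\le r_j/2$ by $2e^{-2^j}$.

As in (9), this event has probability at most $\sqrt2\,e^{-2^{j-2}}<1/4$ in the original scenario. Outside it, the loss is at least $\sigma\beta_jr_j/4\ge S/(46Q)$. Together with the bound for $\eta$ and (8), this proves (b). ∎

Doubling $K$ and $N$ changes $\Psi$ by a factor of at most two. Theorems 3 and 4(a) therefore match at every $\theta$, up to absolute constants and the confidence term.

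### 4.3 On Finite Configuration Spaces and Random Search

For the discrete metric, (1) reduces to $\Psi(\theta)=\min\{1,\mathcal E(\ln(1/\pi(\theta)))\}$. With uniform $\pi$, guarding an arbitrary adaptive configurator thus costs $O(\mathcal E(\ln|\Theta|))$ plus the confidence term. For random search, only the number of configurations examined matters.

**Corollary 1.** There is an over-tuning-free random search that draws $c_0,c_1,\dots$ independently from $\pi$ and runs each once on the same $N$ pairs. In every scenario, with probability at least $1-6\delta$, for all $m\ge1$,

$$
u(\hat\theta_m)\le\min_{t\le m}u(c_t)+C\left(\frac{L_m}{K}+\sqrt{L_m\Big(\frac{\bar\sigma_{WI}^2}{N}+\frac{\bar\sigma_{AI}^2}{K}\Big)}\right).
$$

Here $\bar\sigma_{WI}^2$ and $\bar\sigma_{AI}^2$ are the suprema of the two variance components over single configurations.

*Proof.* Take every $B_{t,j}=\Theta$ and accept only certificates with $k=0$. Then only $c_0=a_0$ and $c_t=c_{t,0}$ need to be run, since prefixes with $k>0$ can never cause a move. The proofs of Theorem 1 and of (5) are unchanged. The latter uses only (2) with $d$ replaced by one, which holds with $V=4(\bar\sigma_{WI}^2/N+\bar\sigma_{AI}^2/K)$. ∎

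For $\delta\le1/Q$, we have $L_m=O(\ln(m/\delta))$. The bound then has the same form as the one Liu et al. (2020) give for $m$ configurations. It now holds at all budgets simultaneously, and without over-tuning.

### 4.4 On Infinite Configuration Spaces

**Corollary 2.** Let $\Theta$ be a Euclidean ball of radius $R$ in $\mathbb R^h$, with uniform $\pi$ and $d(\theta,\theta')=\min\{1,\kappa\|\theta-\theta'\|_2\}$. If $\kappa R\ge2$ and $K\ge h$, then for every $\theta$, up to absolute constants,

$$
\Psi(\theta)\asymp\min\Big\{1,\ \sqrt{Vh\ln(\kappa R)}+\frac hK\ln\frac{\kappa RK}{h}\Big\}.
$$

*Proof.* For $0<r<1$, the set $B(\theta,r)$ lies in a Euclidean ball of radius $r/\kappa$. It also contains the copy of $\Theta$ shrunk toward $\theta$ by the factor $r/(2\kappa R)$. Thus

$$
h\ln(\kappa R/r)\le H_\theta(r)\le h\ln(2\kappa R/r).
$$

For the upper bound, take $r=h/K$ or $r=1$ in (1). For the lower bound, any $r>1/2$ gives a value above $1/2$. If $r\le1/2$, the integral is at least $\frac12\sqrt{h\ln(\kappa R)}$. In addition, $r+(h/K)\ln(\kappa R/r)$ is minimized over $r>0$ at $r=h/K$. ∎

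For this class, the bound of Liu et al. (2020) is of order $\sqrt{h\ln(\kappa RK)/K}$, whatever the variances. The cost $\Psi$ is never of larger order. On richer spaces, avoiding over-tuning has a real price.

**Corollary 3.** Suppose the logarithm of the $r$-covering number of $\Theta$ is of order $r^{-p}$ as $r\to0$, where $0<p<2$. Let $\sigma_{AI}=1$. With constants depending on the space:

- (a) If $p\le1$, some $\pi$ gives $\sup_\theta\Psi(\theta)=O(K^{-1/2})$.
- (b) If $p>1$, the best worst-case bound on $u(\hat\theta)-\min u$ that an over-tuning-free configurator can guarantee under Assumption 1, with probability $3/4$, is of order $K^{-1/(1+p)}$.

*Proof.* Let $\pi$ give weight $2^{-i}$ to the uniform law on a smallest $2^{-i}$-net, for $i\ge1$. Then $H_\theta(r)=O(r^{-p})$. Taking $r=K^{-1/(1+p)}$ in (1) gives $\Psi=O(K^{-1/2}+K^{-1/(1+p)})$. This proves (a), and Theorem 3 gives the upper bound in (b).

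For the same $r$ and any $\pi$, a maximal set with pairwise distances above $2r$ yields $\exp(\Omega(r^{-p}))$ disjoint balls of radius $r$. The center $\theta$ of one of them has $H_\theta(r)=\Omega(r^{-p})$. Hence $\Psi(\theta)\ge\min\{r,H_\theta(r)/K\}=\Omega(K^{-1/(1+p)})$. Apply Theorem 4, noting that $\mathcal E(1)$ is of lower order when $p>1$. ∎

By Dudley's (1967) entropy bound, minimizing the training performance attains $O(K^{-1/2})$ for every $p<2$. A polynomial gap therefore opens at $p=1$.

### 4.5 Discussion

First, some randomness in the initial incumbent is unavoidable. Take any scenario and any measurable set $U$, and replace each instance with probability $2/3$ by one with utility $\mathbf 1_U$. The true performance then exceeds $1/2$ exactly on $U$, and no instance is replaced with probability $3^{-K}$. Definition 2 therefore forces $\Pr\{\hat\theta_m\in U\}\le3^K\pi(U)$ in the original scenario. So an over-tuning-free configurator that starts at a fixed default can never leave it. Starting at the default with probability $1-\gamma$, and from $\pi$ otherwise, increases $\Psi$ by at most $\mathcal E(\ln(1/\gamma))$.

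Second, instances and seeds play different roles. More seeds reduce only the part $\sigma_{WI}^2/N$ of (1). The first construction in Theorem 4 has no variance at all. The term $H_\theta(r)/K$ pays for ruling out rare instances that the training set may have missed, and repeated runs cannot replace it.

Third, the results have limits. Exact monotonicity concerns the distribution of the incumbent, while individual trajectories are monotone with high probability. The proposer receives no feedback from the guard's instances. The upper bounds contain an additive $\ln\ln K$ inside $L_t$ that the lower bound does not match. Exhaustive search for certificates needs no extra runs, but examines $K^{O(\log\log K)}$ tuples per round, compared with $O(\log K)$ in Corollary 1. The constants have not been optimized, and the guard has not been tested experimentally.

## 5 Conclusion

Any configurator can be guarded so that a larger budget never worsens any quantile of its true performance, even on a fixed training set. The best guarantee compatible with this property is given by (1), for every compact metric space, initial distribution and target configuration. Open directions include optimal bounds when the proposer sees the guard's decisions, and an extension to unbounded runtimes with adaptive capping.
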